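# Exact Local Minimizers of Sparse Mean-Variance-CVaR Portfolios and the Complexity of Short-selling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi, Salahi and Boukouvalas showed that, under Robinson's condition, a subsequence of their penalty decomposition iterates converges to a Lu–Zhang minimizer of the sparse mean-variance-CVaR problem. Such a point need not be locally optimal. We give an algorithm that turns any feasible portfolio with at most $k$ of $n$ assets into an exact local minimizer of no larger cost by solving $O(N^3k\log n)$ convex programs. This holds for arbitrary position limits, sign restrictions and transaction costs, and for almost all scenarios. The parameter $N$ counts gross exposure levels. It is at most two for long-only portfolios and is always pseudo-polynomial in the data. Neither qualification can be removed. For arbitrary scenarios, finding a local minimizer is strongly NP-hard. With short-selling and unrestricted $N$, the task is PLS-complete, even for minimum-variance portfolios.

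## 1 Introduction

Variance measures the ordinary fluctuations of a portfolio, while conditional value at risk (CVaR) measures its losses in the worst scenarios. Models that combine the two often allow short positions and limit the number of assets held. That limit makes the problem nonconvex, so it matters what kind of optimality an algorithm can deliver and at what cost.

We study the model of Mousavi, Salahi and Boukouvalas [17]:
$$
\begin{aligned}
\min_{x,\gamma}\quad& f(x,\gamma):=\lambda_1x^TAx-\lambda_2(\Psi^Tx-\delta\|x-\phi\|_1)+\lambda_3\Big(\gamma+\frac1{m(1-\beta)}\sum_{j=1}^m(-d_j^Tx-\gamma)^+\Big)\\
\text{subject to}\quad& x\in\mathcal P:=\{x:\ e^Tx=1,\ L\le x\le U,\ \eta_ix_i\ge0\ \forall i\},\qquad \|x\|_0\le k.
\end{aligned}\tag{P}
$$
The weights $\lambda_i\ge0$ sum to one, $A\succeq0$, $\delta\ge0$, $\beta\in(0,1)$, $L<U$ and $1\le k<n$. The vectors $\Psi$ and $\eta$ are the expected returns with and without an interest adjustment, $\phi$ is the initial portfolio, and the $d_j$ are the scenarios. As in [17], a feasible point $x^{\rm feas}$ is given.

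The main result of [17], Theorem 3.2, assumes $\lambda_3>0$. It states that a subsequence of the penalty decomposition iterates converges to a feasible point, which is a Lu–Zhang minimizer [14] if Robinson's condition holds there. This means that the KKT conditions hold on *one* set of $k$ assets containing the support. Sign constraints and transaction costs can leave some of these assets unused, and then a profitable asset may be overlooked.

Stronger guarantees are known for smooth objectives. Kanzow and Lapucci [11] weakened the constraint qualification needed by penalty decomposition. Beck and Hallak [2] reach basic feasible points over symmetric sets by a finite search through supports, although the related method of Wolfe can take exponentially many steps [6]. Mousavi et al. [16] obtain approximate basic feasibility over symmetric sets in $O(\epsilon^{-2})$ steps. Birgin and Martínez obtain B-stationary limit points under bound constraints [3] and under general constraints [4]. The latter result needs bounded penalties or a linear independence condition, which fails when every position is zero or at a limit. None of these works computes an exact local minimizer in polynomial time.

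Consider the task of finding a local minimizer of (P) that is no worse than $x^{\rm feas}$. We prove the following, with $N$ defined in Section 2.

| Scenarios | Position limits | Complexity |
|---|---|---|
| general position | long-only; or common limits and $\phi=0$; or generic $(L,U,\phi)$ | $O(k\log n)$ convex programs |
| general position | arbitrary | $O(N^3k\log n)$ convex programs; PLS-complete already for $m=1$ |
| arbitrary | even long-only | strongly NP-hard |

Several tools come from elsewhere. Bisection for an indispensable element is used in conflict detection [10], and securing one such element per round is the counting idea of Clarkson [5]. Circuits are simulated by squares with rapidly decreasing weights in [8]. Our NP-hardness statement parallels that of [1] for nonconvex quadratic programs.

Section 2 describes the algorithm and Section 3 proves the main result, Theorem 3.2. Section 4 shows that it is sharp. Proofs of the lemmas are in the appendix.

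**Notation.** We write $[n]=\{1,\dots,n\}$, $e$ for the vector of ones, $e_i$ for a unit vector, and $y(S)=\sum_{i\in S}y_i$. A $k$-set is a subset of $[n]$ with $k$ elements. We put $F(x)=\min_\gamma f(x,\gamma)$, a finite convex function, and identify $x$ with a pair $(x,\gamma)$ attaining this minimum. The *gross exposure* of $x$ is $\|x\|_1$.

## 2 An Efficient Support Bisection Algorithm

### 2.1 Methodology

For $S\subseteq[n]$ and a cap $c\in(0,\infty]$, consider the convex problem
$$
\min\ F(x)\quad\text{subject to}\quad x\in\mathcal P,\quad \operatorname{supp}x\subseteq S,\quad \|x\|_1\le c. \tag{$Q(S,c)$}
$$
Let $v(S,c)$ be its value, which is $+\infty$ if it is infeasible. Let $x(S,c)$ be the solution returned by a fixed solver.

**Lemma 2.1.** *A feasible point $x$ of (P) is a Lu–Zhang minimizer if and only if it solves $Q(\mathcal L,\infty)$ for some $k$-set $\mathcal L\supseteq\operatorname{supp}x$. It is a local minimizer if and only if it does so for every such $\mathcal L$.*

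Asset $i$ is *free* at $x$ if $x_i\notin\{0,L_i,U_i,\phi_i\}$. A *corner portfolio* is a point of $\mathcal P$ with exactly $k-1$ nonzero entries and no free asset. At such a point, progress may require opening a long and a short position together, while there is room for only one. Define
$$
N:=1+\big|\{\|x\|_1:\ x\text{ is a corner portfolio}\}\big|.
$$

To find profitable assets we use prices for the budget constraint. Let $\Xi(x)$ be the set of maximizers of $-\sum_jp_jd_j^Tx$ subject to $e^Tp=1$ and $0\le p_j\le 1/(m(1-\beta))$. By linear programming duality, the maximum is the CVaR of $x$. Let $\chi_i(t)=\lambda_2\delta|t-\phi_i|$ if $t\in[L_i,U_i]$ and $\eta_it\ge0$, and $\chi_i(t)=+\infty$ otherwise. For $x\in\mathcal P$ and $p\in\Xi(x)$, put
$$
J_i:=2\lambda_1(Ax)_i-\lambda_2\Psi_i-\lambda_3\sum_jp_j(d_j)_i+\partial\chi_i(x_i),\qquad J_S:=\bigcap_{i\in S}J_i. \tag{1}
$$
Each $J_i$ is a nonempty closed interval, and it is a single point when $i$ is free.

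The method maintains a set $S$ of candidate assets and a finite set $\mathcal C\ni\infty$ of caps. A set $R$ is *$\theta$-good with cap $c\in\mathcal C$* if $v(R,c)<\theta$ and $\|x(R,c)\|_0\le k$.

**Algorithm 1 (Bisection).** The input is $S$, $\theta$ and a $k$-set $B\subsetneq S$ with $v(B,\infty)<\theta$.

1. Write $S\setminus B=\{i_1,\dots,i_s\}$ and $R_t=B\cup\{i_1,\dots,i_t\}$. Set $a=0$, $b=s$, $c=\infty$.
2. While $b-a>1$, let $t=\lfloor(a+b)/2\rfloor$. If $R_t$ is $\theta$-good with some cap $c'$, set $(a,c)=(t,c')$. Otherwise set $b=t$.
3. Return $(R_a,i_b,c)$.

**Algorithm 2 (Support bisection for (P)).**

1. Set $\mathcal C=\{\infty\}$ and $S=[n]$. Choose a $k$-set $\mathcal L\supseteq\operatorname{supp}x^{\rm feas}$.
2. Set $x=x(\mathcal L,\infty)$ and $I=\operatorname{supp}x$. If $|I|=k$, return $x$.
3. Find $p\in\Xi(x)$ with $J_I\ne\emptyset$. Look for $i,i'\in S$ with $J_i\cap J_{i'}=\emptyset$ and $|I\cup\{i,i'\}|\le k$. If they exist, go to Step 5.
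4. If $S\ne[n]$, $x$ is a corner portfolio and $\|x\|_1\notin\mathcal C$, add $\|x\|_1$ to $\mathcal C$, reset $S=[n]$ and go to Step 2. Otherwise return $x$.
5. Choose a $k$-set $B$ with $I\cup\{i,i'\}\subseteq B\subseteq S$. If $v(B,\infty)=F(x)$, return $x$.
6. Obtain $(R,i^*,c)$ from Algorithm 1 with $\theta=F(x)$. Set $S=R\cup\{i^*\}$, choose a $k$-set $\mathcal L$ with $\operatorname{supp}x(R,c)\subseteq\mathcal L\subseteq S$, and go to Step 2.

Since $R\supseteq B$, we always have $|S|>k$, so Step 6 is well defined. An *epoch* is a maximal part of the run during which $\mathcal C$ is unchanged.

### 2.2 Subproblems of Algorithm 2

#### 2.2.1 The restricted problem

With epigraph variables for the absolute values and positive parts, $Q(S,c)$ is a convex quadratic program with $O(n+m)$ variables and linear constraints. The algorithm of [17] solves a program of this order of size in each inner iteration. For rational data, such programs can be solved exactly in polynomial time [12].

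#### 2.2.2 The pricing problem

**Lemma 2.2.** *A point $x\in\mathcal P$ supported in $S$ solves $Q(S,\infty)$ if and only if $J_S\ne\emptyset$ for some $p\in\Xi(x)$.*

Thus the vector $p$ in Step 3 exists, and one linear program finds it. The next lemma explains the role of the caps.

**Lemma 2.3.** *Suppose that Step 3 finds no pair $i,i'$. Then:*

*(a) $x$ solves $Q(B,\infty)$ for every $k$-set $B$ with $I\subseteq B\subseteq S$;*

*(b) either $x$ solves $Q(S,\infty)$, or $x$ is a corner portfolio and solves $Q(S,\|x\|_1)$.*

## 3 Convergence Analysis

### 3.1 Analysis of Algorithm 1

**Theorem 3.1.** *Algorithm 1 solves at most $|\mathcal C|\lceil\log_2n\rceil$ convex programs. In its output $(R,i^*,c)$, the set $R$ is $\theta$-good with cap $c$, and $R\cup\{i^*\}$ either equals the input $S$ or is not $\theta$-good with any cap. Algorithm 2 calls it at most $(k+1)|\mathcal C|$ times per epoch.*

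*Proof.* The first two assertions follow from the invariants of bisection. For the third, fix $c$ and let $(R^1,i^1),\dots,(R^r,i^r)$ be the outputs with this cap during one epoch. Put $y^a=x(R^a,c)$.

After call $a$, the current point has value at most $F(y^a)$, and all candidate sets lie in $R^a\cup\{i^a\}$. Hence, for $b>a$,
$$
\operatorname{supp}y^b\subseteq R^a\cup\{i^a\},\qquad \|y^b\|_1\le c,\qquad F(y^b)<F(y^a)=v(R^a,c).
$$
It follows that $i^a\in\operatorname{supp}y^b$. Since $i^b\notin\operatorname{supp}y^b$, the indices $i^1,\dots,i^r$ are distinct. The support of $y^r$ contains $r-1$ of them, so $r\le k+1$. ∎

### 3.2 Analysis of Algorithm 2

**Definition 3.1.** An instance is in *general position* if the following hold.

(G1) $Q(S,c)$ has at most one solution whenever $c=\infty$ or $c$ is the gross exposure of a corner portfolio.

(G2) Either $\lambda_3=0$, or the following holds for all $x\in\mathcal P$ and $\gamma\in\mathbb R$. If $\pi\in\mathbb R^m$ is supported on $\{j:-d_j^Tx=\gamma\}$, $e^T\pi=0$, and $\sum_j\pi_jd_j$ has equal entries on the free assets of $x$, then $\pi=0$.

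Both conditions are automatic if $\lambda_1A\succ0$ and either $\lambda_3=0$ or $m=1$. In the setting of [17], they hold with probability one whenever the scenarios have a joint density.

**Lemma 3.1.** *Let $\lambda_3>0$ and fix all data except the scenarios. General position holds outside a nowhere dense null set of $(d_1,\dots,d_m)$.*

**Lemma 3.2.** *Under (G2), Step 5 always finds $v(B,\infty)<F(x)$.*

**Lemma 3.3.** *We have $N\le2$ if short positions are excluded, and also if all assets have the same limits and $\phi=0$. For almost all $(L,U,\phi)$ we have $N=1$. If all $L_i,U_i,\phi_i$ are integer multiples of one lot size, with at most $\Lambda$ lots in absolute value, then $N\le k\Lambda$.*

**Theorem 3.2.** *The following statements hold for Algorithm 2.*

*(i) On every instance of (P), it stops after at most*
$$(k+2)\,N^3\,(3+\lceil\log_2n\rceil)$$
*convex quadratic or linear programs. Its output $x^*$ is a Lu–Zhang minimizer with $F(x^*)\le F(x^{\rm feas})$. For rational data, its running time is polynomial in $N$ and the input length.*

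*(ii) In general position, $x^*$ is a local minimizer of (P). Moreover, $F(x)>F(x^*)$ for every feasible $x\ne x^*$ with $\|x-x^*\|_\infty<\min\{|x_i^*|:x_i^*\ne0\}$.*

*Proof.* (i) Every reset adds a new gross exposure of a corner portfolio to $\mathcal C$. Thus $|\mathcal C|\le N$ and there are at most $N$ epochs. By Theorem 3.1, an epoch has at most $(k+1)N+1$ passes through Step 2, each costing at most $3+N\lceil\log_2n\rceil$ programs. Multiplying these numbers gives the bound.

The values $F(x)$ never increase, and every iterate is a Lu–Zhang minimizer by Lemma 2.1. Each $Q(S,c)$ uses only the input data and a cap that is a sum of absolute values of input numbers. Hence all iterates and all pricing programs have polynomial encoding length.

(ii) If the algorithm stops in Step 2, only one $k$-set contains the support, and Lemma 2.1 applies. By Lemma 3.2, it cannot stop in Step 5.

Suppose that it stops in Step 4 with $S\ne[n]$. Since no reset occurs, Lemma 2.3(b) shows that $x^*$ solves $Q(S,c)$ for some $c\in\mathcal C$. By (G1), $x(S,c)=x^*$, so $S$ is $\theta$-good for every $\theta>F(x^*)$. However, $S$ was first obtained in this epoch as a proper subset of its predecessor. By Theorem 3.1, it was then not $\theta$-good for some $\theta>F(x^*)$, a contradiction.

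Thus $S=[n]$, and Lemmas 2.3(a) and 2.1 give local optimality. Any feasible $x$ in the stated neighborhood satisfies $\operatorname{supp}x\supseteq\operatorname{supp}x^*$, so strictness follows from (G1). ∎

The limit point of [17] may be used as $x^{\rm feas}$, and the resulting local minimizer is then at least as good as that point. The experiments of [17] use $U_i=-L_i=0.2$ and $\phi=0$, so $N\le2$ there.

## 4 Sharpness Results

### 4.1 Penalty decomposition can miss local minimizers

The gap between Lu–Zhang points and local minimizers is known for smooth problems [13]. The following example shows that the algorithm of [17] falls into it even in general position and under Robinson's condition.

Let $a=(\sqrt{19}-3)/2\in(1/2,1)$, so that $a^2+3a=5/2$, and let $\xi=(1-a,-1,a)$. Take
$$n=3,\quad k=2,\quad m=1,\quad \lambda_2=\lambda_3=\tfrac12,\quad \Psi=2(\xi+e),\quad L=(-2,0,-2),\quad U=2e,$$
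with $\lambda_1,\delta,\phi,\eta,d_1$ all zero. The objective is linear with distinct coefficients, and the edges of each restricted polytope are parallel to vectors $e_i-e_j$. There are no corner portfolios. Hence general position holds.

Start all copies at $x^{\rm feas}=e_1$ with penalty $\rho\ge1$. If $x=e_1+\theta\xi$ with $0\le\theta\le1/3$, the block updates of [17] give
$$
y=x-a\theta e_3,\qquad z=x+\theta e_2,\qquad w=x+\theta(-\tfrac12,1,-\tfrac12).
$$
The next $x$ is the projection of $(y+z+w)/3+\lambda_2\Psi/(6\rho)$ onto the budget plane. It equals $e_1+\theta'\xi$, where
$$\theta'=\frac{4-a}{9}\,\theta+\frac1{6\rho}\le\frac13 .$$
A safeguard step only resets $\theta$ to zero. Hence the iterates tend to $e_1$ as $\rho\to\infty$.

Robinson's condition holds there with $\mathcal L=\{1,2\}$, since $e,e_2,e_3$ are linearly independent. Yet $e_3-e_1$ is a feasible descent direction.

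### 4.2 Degenerate scenarios

**Theorem 4.1.** *Fix rational $\beta$ and rational weights with $\lambda_1,\lambda_3>0$. It is strongly NP-hard to find a point at $\ell_\infty$-distance less than $1/4$ from some local minimizer of (P), even for long-only instances with $A\succ0$.*

*Proof.* We reduce from deciding whether at most $q$ of $r>q$ given sets cover $[\ell]$. Use a cash asset $0$ with limits $[1/2,1]$ and one asset with limits $[0,1]$ for each set. Let $k=q+1$, and let $\Psi,\eta,\delta$ vanish. Write $x'$ for the non-cash part of $x$.

Let $m$ be $\ell$ times the denominator of $\beta$, and put $b=m(1-\beta)$. Take $b-1$ zero scenarios, take the incidence vector $a_j$ of each $j\in[\ell]$ with cash entry zero, and let the remaining scenarios equal $e$. CVaR is the mean of the $b$ largest losses, so it equals $-g(x)/b$, where $g(x)=\min_ja_j^Tx$.

Put $\kappa=\lambda_3/b$ and $\alpha=\kappa/(2q)$, and let $\lambda_1A=ee^T+\alpha\operatorname{diag}(0,1,\dots,1)$. On $\mathcal P$,
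$$F(x)=1+\alpha\|x'\|_2^2-\kappa g(x).$$
If a cover exists, a small equal investment in its sets improves on $e_0$.

Now let $x\ne e_0$ be a local minimizer. Scaling $x'$ down shows that $g(x)>0$, so its support gives a cover of size at most $q$. If $x_0>1/2$, we may also scale $x'$ up. This gives $\kappa g(x)=2\alpha\|x'\|_2^2$ and hence $F(x)\ge1-\alpha/4$. But spreading $1/2$ equally over the same cover gives a value of at most $1-3\alpha/4$, contrary to Lemma 2.1.

Therefore every local minimizer has $x_0=1/2$ if a cover exists, and $x_0=1$ otherwise. All numbers in the reduction are polynomially bounded. ∎

### 4.3 Short-selling with arbitrary limits

PLS is the class of local search problems in which each improving step takes polynomial time [9].

**Theorem 4.2.** *Fix rational weights with $\lambda_1>0$. For instances with $A\succ0$ and $m=1$, finding a local minimizer $x$ with $F(x)\le F(x^{\rm feas})$ is PLS-complete. This holds even when $F(x)=\lambda_1x^TAx$.*

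These instances are in general position. Since $\log N=O(n)$, no algorithm for this task is polynomial in the input length and $\log N$ unless PLS = FP.

We reduce from the PLS-complete problem ITER ([15]; see also [7]). Its input is a circuit $\Sigma$ mapping $\{0,\dots,2^q-1\}$ to itself. A node $a$ is *active* if $\Sigma(a)>a$, and $0$ is active. The task is to find an active $a$ for which $\Sigma(a)$ is inactive.

The construction stores the current node in the gross exposure. While the long and short sides balance, the exposure cannot rise without two new assets. While they are being rewritten, auxiliary copies of the node hold it in place.

**Assets.** Put $h=q+1$. Let node $a$ have binary digits $a_1,\dots,a_q$, with $a_q$ the most significant, and let $a_0=b\in\{0,1\}$. Define the *label* $t(a,b)=\{2i+a_i:0\le i\le q\}$. We identify a label $t$ with the integer $\sum_{j\in t}2^j<4^h$. Larger nodes have larger labels.

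The *optional assets* carry variables $y_i\in[0,1]$ and are divided into groups with quotas.

- A *bit group* has two assets and quota one, and so encodes a bit. One bit group is the *flag*. Two *witnesses* $W_0,W_1$ each have a bit group for every input and gate of a fan-in-two circuit that computes $\Sigma(a)$ and tests whether $a$ is active.
- There are $4h+1$ ordered *slots*, each with quota $2h+1$. Slot $s$ consists of two *pools*, $(s,0)$ and $(s,1)$. Each pool has $2h$ *digits*, numbered $0,\dots,2h-1$, and $h$ *lids*. The first $2h$ slots have positions $2h-1,\dots,0$, in this order, and so do the next $2h$.

Put $\nu_{s,\alpha}=y(\text{pool }(s,\alpha))-h$, and let $k_0$ be the sum of the quotas.

**States.** Let $z$ be a binary vector that meets the quotas and has $\nu\ge0$. In each slot exactly one pool has $\nu=1$, and we say that it holds the *token*. The *parity* $b$ of $z$ is the index of this pool in the last slot. Its node $a$ is the input of $W_b$, and its label is $t=t(a,b)$. Put $t'=t(\Sigma(a),1-b)$. We use the following terms.

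- In a slot with position $j$, the *old* pool has index $1$ if $j\in t$ and index $0$ otherwise. The other pool is *new*. The slot is *moving* if $j$ lies in exactly one of $t,t'$.
- The last slot is moving, and its old pool has index $b$.
- A slot *has moved* if its token is in its new pool.
- The *required set* of the new pool of a moving slot consists of the digits in $t$. For every other pool it consists of the lids.
- The vector $z$ is in *phase I* if the flag equals $b$, and in *phase II* otherwise.

We call $z$ a *state* if the following hold.

(S1) $W_b$ is evaluated correctly and $a$ is active.

(S2) The slots that have moved form an initial segment of the moving slots. In phase I this segment is empty.

(S3) In phase I, no new pool holds a digit outside $t$.

(S4) In phase II, $W_{1-b}$ is evaluated correctly on $\Sigma(a)$, this node is active, and every pool contains its required set.

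A state is *terminal* if its node solves ITER. In phase II, the *next pool* is the new pool of the first moving slot that has not moved.

**Linear description.** Conditions (S1)–(S4) amount to polynomially many clauses of bounded length. For each $b$, a clause forbids one combination of values of a witness bit and the bits it depends on, of one asset and the bits determining its role, or of at most two tokens and the bits determining their roles. It includes the flag when a phase is mentioned. It always includes the literal $\nu_{\rm last,1-b}$, which disables it for the other parity. For the new pool of the last slot, we express (S4) as "nothing outside the required set is held".

Write each clause as "the sum of its literals is at least one", with literals $y_i$, $1-y_i$ and $\nu_{s,\alpha}$. These inequalities and the inequalities $\nu\ge0$ have the following property:
$$
\text{within each group, the coefficients differ by at most one.}\tag{2}
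$$
Indeed, two literals from one group occur only as $\nu_{\rm last,1-b}+1-y_i$ with $i$ in the new pool, or as $\nu_{\rm last,1-b}+y_i$ with $i$ in the old pool.

Now add the redundant clauses stating that, in phase II, the new pool of the last slot holds each digit of $t$. Let $\Pi$ be the polytope defined by all these inequalities, the quotas and $0\le y\le e$.

**Preferences.** Define a cost vector $\psi_t$ as follows, with $K$ a large integer.

- Give the assets of each pool the costs $1,\dots,3h$: first the required set, then the remaining lids and digits of $t$, then the other digits.
- Add $-3h$ to the costs in the new pool of every moving slot except the last. Add $K$ in all other new pools.
- Give cost $-1$ to the flag value $1-b$.
- Give cost $K$ to each witness asset that disagrees with the evaluation of $W_b$ on $a$ or of $W_{1-b}$ on $\Sigma(a)$.

The remaining costs are zero. A state is *better* than $z$ if it has a larger label, or the same label and a smaller cost. Let $D(z)$ be the set of unheld assets $j$ such that $\operatorname{supp}z\cup\{j\}$ contains the support of a better state.

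**Lemma 4.1.** *For a suitable $K=O(h^2)$, every nonterminal state $z$ has $D(z)\ne\emptyset$. In phase II, $D(z)$ contains all unheld assets of the next pool. Moreover,*
$$
\psi_t^T(y-z)\ge\tfrac12\|y-z\|_1\qquad\text{for all }y\in\Pi\text{ that vanish on }D(z).\tag{3}
$$

Fix a phase I state $z^0$ with node $0$ in which every pool contains all its lids. Call an asset *forced* if its limits exclude zero.

**Lemma 4.2.** *One can construct in polynomial time an instance with $F(x)=\lambda_1x^TAx$ and $A\succ0$, consisting of the optional assets and $k-k_0-1$ forced assets, with the following properties. Each state $z$ has an efficiently computable feasible portfolio $x_z$ whose optional support is $\operatorname{supp}z$. Furthermore:*

*(a) if $x$ is feasible and $F(x)\le F(x_{z^0})$, then every $k$-set containing $\operatorname{supp}x$ contains the support of a state;*

*(b) if $z$ is nonterminal and $j\notin D(z)$ is unheld, then $x_z$ solves $Q(\operatorname{supp}x_z\cup\{j\},\infty)$.*

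*Proof of Theorem 4.2.* For membership, search over the $k$-sets $\mathcal L$ with $v(\mathcal L,\infty)\le F(x^{\rm feas})$. Steps 2, 3 and 5 with $S=[n]$ either certify local optimality or find a better $k$-set. The values have polynomial length, so scaling and rounding turns them into integers in the same order.

For hardness, use Lemma 4.2 with $x^{\rm feas}=x_{z^0}$. Suppose that a $k$-set contains the forced assets and the support of some state, but of no terminal state. By (b), its unique optimal portfolio is $x_z$, where $z$ is a best state that it contains.

Let $x$ be a local minimizer with $F(x)\le F(x^{\rm feas})$, and choose a $k$-set $\mathcal L\supseteq\operatorname{supp}x$. If $\mathcal L$ contains a terminal state, we have solved ITER. Otherwise (a) and the preceding observation give $x=x_z$ for a nonterminal $z$. Take $j\in D(z)$. The set $\operatorname{supp}x\cup\{j\}$ contains a state better than $z$, yet $x_z$ is optimal on it by Lemma 2.1. It must therefore contain a terminal state. All states contained in these sets can be listed in polynomial time. ∎

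## 5 Conclusion

For almost all scenarios, the asymptotic Lu–Zhang guarantee of [17] can be replaced by exact local optimality after $O(N^3k\log n)$ convex programs, without Robinson's condition. Degenerate scenarios make the problem NP-hard, and short-selling with arbitrary limits makes it PLS-complete. The latter result uses the requirement that the output be no worse than the starting portfolio, and we do not know whether it holds without that requirement. We have not tested the algorithm numerically.

## 6 Appendix

### 6.1 Proofs of Lemmas 2.1 and 2.2

The objective of $Q(S,\infty)$ is finite and convex, and its constraints are polyhedral. The subdifferential sum rule therefore holds without further assumptions [18, Theorem 23.8], and the KKT conditions are necessary and sufficient. This gives the Lu–Zhang characterization. The subdifferential of CVaR is $\{-\sum_jp_jd_j:p\in\Xi(x)\}$. The KKT conditions thus say that one budget multiplier belongs to every $J_i$ with $i\in S$, which is Lemma 2.2.

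Feasible points near $x$ retain its nonzero entries. Locally, the feasible set of (P) is therefore the union of the feasible sets of $Q(\mathcal L,\infty)$ over the $k$-sets $\mathcal L\supseteq\operatorname{supp}x$. On each of these, local and global optimality coincide. ∎

### 6.2 Proof of Lemma 2.3

Finitely many intervals that meet pairwise have a common point. Hence $J_B\ne\emptyset$ whenever $I\subseteq B\subseteq S$ and $|B|\le k$, which proves (a).

If $J_S\ne\emptyset$, then $x$ solves $Q(S,\infty)$. Otherwise two intervals are disjoint. Since Step 3 did not accept this pair, $|I|=k-1$. Every $J_i$ with $i\in S$ meets $J_I$, so $J_I$ cannot be a single point. Thus no asset is free, and $x$ is a corner portfolio.

Choose $\tau_i\in J_i\cap J_I$ for $i\in S\setminus I$. Let $[\tau-\sigma,\tau+\sigma]\subseteq J_I$ be the smallest interval containing these numbers. For $i\in I$, put $\tau_i=\tau-\sigma\operatorname{sgn}(x_i)\in J_i$. Then $\tau_i=\tau-\sigma s_i$ on $S$ for some $s\in\partial\|\cdot\|_1(x)$. Every feasible point $x'$ of $Q(S,\|x\|_1)$ satisfies
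$$
F(x')-F(x)\ge\sum_{i\in S}\tau_i(x_i'-x_i)=-\sigma s^T(x'-x)\ge\sigma(\|x\|_1-\|x'\|_1)\ge0.\qquad∎
$$

### 6.3 Proof of Lemma 3.1

For (G2), fix the set of free assets and the values of the other entries of $x$. There are finitely many such patterns. The space $V$ spanned by $x$ and the vectors $e_i-e_{i'}$, with $i,i'$ free, depends only on the pattern. Let $r=\dim V$, and let $a_j$ be the projection of $d_j$ onto $V$. For almost all scenarios, any $r+1$ or fewer of the $a_j$ are affinely independent.

The $a_j$ with $-d_j^Tx=\gamma$ lie in an affine hyperplane of $V$, because $x\ne0$. So there are at most $r$ of them, and they are affinely independent. For $\pi$ as in (G2), the vector $\sum_j\pi_jd_j$ is orthogonal to $V$. Hence $\pi=0$.

For (G1), fix the scenarios and translate them all by $u\in\mathbb R^n$. This changes $F$ by $-\lambda_3u^Tx$. The lifted form of $Q(S,c)$ then minimizes $\lambda_1x^TAx+\ell(\zeta)-\lambda_3u^Tx$ over a polyhedron, where $x$ is a block of $\zeta$. The polyhedron and the linear function $\ell$ do not depend on $u$.

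Suppose that two solutions have different $x$-blocks, and consider the face whose relative interior contains their midpoint. Their difference shows that this face has a direction $w$ with $w_x\ne0$ and $\lambda_1Aw_x=0$. Fix one such direction in advance for each face that has one. Optimality at the midpoint gives $\lambda_3u^Tw_x=\ell(w)$. The exceptional $u$ therefore lie in finitely many hyperplanes.

The set of scenarios violating general position is semialgebraic. It is null by the above and Fubini's theorem, and hence nowhere dense. ∎

### 6.4 Proof of Lemma 3.2

Suppose that $x$ solves $Q(B,\infty)$. By Lemma 2.2, some $p'\in\Xi(x)$ gives $J_B\ne\emptyset$, whereas $p$ gives $J_B=\emptyset$. This is impossible if $\lambda_3=0$, so let $\lambda_3>0$.

For an optimal $\gamma$, complementary slackness shows that $\pi=p-p'$ is supported on $\{j:-d_j^Tx=\gamma\}$. Also $e^T\pi=0$. Both $p$ and $p'$ give $J_I\ne\emptyset$, and each free asset lies in $I$ and has a one-point interval. By (1), $\sum_j\pi_jd_j$ is constant on the free assets. Now (G2) gives $p=p'$, a contradiction. ∎

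### 6.5 Proof of Lemma 3.3

A long-only portfolio has gross exposure one. With common limits and $\phi=0$, the budget and the support size determine how many entries of a corner portfolio lie at each nonzero limit. In general, the existence of a corner portfolio imposes one of finitely many nontrivial affine equations on $(L,U,\phi)$. In the last case, its gross exposure is an integer number of lots between $1$ and $(k-1)\Lambda$. ∎

### 6.6 Proof of Lemma 4.1

Each of the following exchanges produces a better state.

1. Within a pool, replace the costliest held asset by a cheaper one. This preserves (S3) and (S4), because the sets they refer to are initial segments of the cost order.
2. In phase I, correct a bit of $W_{1-b}$.
3. In phase I, flip the flag if $W_{1-b}$ is correct on $\Sigma(a)$ and all required sets are held. Here we use that $z$ is nonterminal.
4. In phase II, add any unheld asset of the next pool and remove the only held asset of the old pool of that slot that is not required.

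In the fourth exchange, the cost falls unless the slot is the last one. In that case the parity changes, all tokens represent $t'$, and every pool without a token holds only lids. The result is a phase I state with label $t'>t$. One of the four exchanges is always available, which proves the first two assertions.

Now take $y\in\Pi$ vanishing on $D(z)$. In each pool, let $\theta$ exceed the largest held cost by $1/2$, using the costs $1,\dots,3h$ before the additions. By exchange 1, every unheld asset outside $D(z)$ costs at least $\theta+1/2$. The contribution of slot $s$ to $\psi_t^T(y-z)$ is therefore at least half of its $\ell_1$-change plus
$$
(\theta_{\rm new}-\theta_{\rm old}+K_s)\big(\nu_{s,\rm new}(y)-\nu_{s,\rm new}(z)\big).
$$
Here $K_s\in\{-3h,K\}$ is the added cost, and $|\theta_{\rm new}-\theta_{\rm old}|<3h$. For a slot that has moved, this expression is nonnegative.

Let $\Delta$ be the mass of $y$ on the witness assets not held by $z$, plus the sum of $\nu_{s,\rm new}(y)$ over the slots with $K_s=K$. Let $\mathcal U$ be the set of unmoved slots with $K_s=-3h$. Let $\varphi$ be the mass on the flag value $1-b$ if $z$ is in phase I, and zero otherwise. By exchange 2, the incorrect witness bits of $z$ are unchanged in $y$. Thus
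$$
\psi_t^T(y-z)\ge\tfrac12\|y-z\|_1+(K-3h)\Delta-2\varphi-6h\sum_{s\in\mathcal U}\nu_{s,\rm new}(y).\tag{4}
$$

We claim that $\varphi$ and each $\nu_{s,\rm new}(y)$ with $s\in\mathcal U$ are at most $C\Delta$, for an absolute constant $C$. Every parity or witness literal that vanishes at $z$ is at most $\Delta$ at $y$.

In phase I, if exchange 3 applies, then $\varphi=0$. Otherwise take a missing required asset, or the correct asset of the first incorrect bit of $W_{1-b}$ in topological order. This asset belongs to $D(z)$, so the clause that demands it in phase II gives $\varphi=O(\Delta)$. In both cases, (S2) gives $\nu_{s,\rm new}(y)\le\varphi+O(\Delta)$.

In phase II, the next pool has $\nu(y)=0$, because its unheld assets belong to $D(z)$. The ordering clauses of (S2) give the claim for the later slots.

Since $|\mathcal U|\le4h$, taking $K\ge3h+C(2+24h^2)$ in (4) proves (3). ∎

### 6.7 Proof of Lemma 4.2

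*Positions.* An optional asset has position $x_i=\pm w_iy_i$. The sign is negative in slots $2h+1,\dots,4h$ and positive elsewhere. Put $w_i=1+2^j$ in pool $(s,1)$ of a slot with position $j$, and $w_i=1$ otherwise.

Let $c_+(y)$ and $c_-(y)$ be the sums of $w_iy_i$ over the long and the short optional assets, respectively, minus constants. Choose the constants so that, at a state, the binary digits of $c_\pm$ are the indices of the pools holding the tokens on that side. The first moving slot on each side is at the most significant position where $t$ and $t'>t$ differ. By (S2), $c_\pm(z)\ge t$, with equality in phase I.

For each pool define
$$
g_{s,\alpha}(y)=\sum_j2^jy_{\text{digit }j}+4^h\big(y(\text{lids})+\nu_{s,\alpha}\big).
$$
At a state, a pool holds the token, or holds a lid, or holds exactly the digits of $t$. Hence $g_{s,\alpha}(z)\ge t$, with equality for the next pool in phase II.

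The forced assets are two buffers $x_\pm=a_\pm\mp u_\pm$, with $u_\pm\in[0,4^h]$, and assets with positions $1+\omega u$, where $u\in[0,1]$ is a *logic variable*. The logic variables are, in order:

- variables $T_{2h-1},\dots,T_0$, for which we write $\vartheta=\sum_j2^jT_j$;
- the gates of a NAND circuit $\Gamma_1$ that reads $T$ and outputs $\psi_t$;
- the gates of a NAND circuit $\Gamma_2$ that reads $y$, specified below;
- a negation of each preceding logic variable.

Numerical outputs are encoded in binary with a fixed offset and scale, so they are affine functions of the output gates.

In $x_z$, set $y=z$, let $T$ be the binary expansion of $t$, evaluate all gates, and set $u_\pm=c_\pm(z)-t$. Because of the negations, $e^Tx_z$ does not depend on $z$. Choose $a_\pm$, large and of opposite signs, so that $e^Tx_z=1$ and the buffer limits exclude zero.

*Objective.* Attach an affine function $\gamma_u$ to each logic variable $u$. It is $3-2u'-2u''$ for a NAND gate with inputs $u',u''$, and $1-2u'$ for a negation. For $T_j$ it is
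$$2\Big(\vartheta-\sum_{i>j}2^iT_i\Big)-2^{j+1}+1.$$
At $x_z$ we have $\gamma_u\ge1$ if $u=1$, and $\gamma_u\le-1$ if $u=0$.

Introduce the following affine *residuals*:

- $y(\text{group})-\text{quota}$, for each group;
- $\sigma(y)-s_\sigma$, for each inequality $\sigma(y)\ge0$ of $\Pi$ other than the bounds;
- $g_{s,\alpha}(y)-\vartheta-s_{s,\alpha}$, for each pool;
- $r_0=c_+(y)-\vartheta-u_+$.

The slacks $s_\sigma$ and $s_{s,\alpha}$ are unsigned binary outputs of $\Gamma_2$, chosen so that all residuals vanish at every $x_z$. For each residual $r$, the circuit $\Gamma_2$ also outputs a number $f_r$. With $\psi_i$ denoting the outputs of $\Gamma_1$, put
$$
G=(\vartheta-K')^2+\sum_u\varepsilon_u(u-2\gamma_u)^2+\frac1{20}\sum_i(y_i+10\psi_i)^2+\frac1{2M}\sum_r(Mr+f_r)^2.\tag{5}
$$

Write each affine function in (5) in the variables $x$, multiply its constant term by $e^Tx$, and add $(e^Tx)^2$ to the sum. This defines $\lambda_1x^TAx$, which equals $G+1$ on the budget plane. Set $\Psi,\eta,\delta,d_1$ to zero.

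The matrix $A$ is positive definite. A null vector has $e^Tx=0$ and annihilates the linear part of every square. This successively forces zero changes in $\vartheta$, $T$, the gates of $\Gamma_1$, $y$, the remaining gates, $u_+$ and $u_-$.

*Parameters.* We differentiate at $x_z$, treating $\vartheta$ at first as an independent variable. Call a partial derivative *correct* if it is negative for a variable at $1$, or positive for a variable at $0$.

The term $\varepsilon_u(u-2\gamma_u)^2$ contributes a correct derivative in $u$ of size at least $2\varepsilon_u$, and it involves no later variable. Choose integer weights for $\Gamma_1$ and $T$ in reverse order, so that each such contribution exceeds by at least one the effects of the weights already chosen and of the sum over $i$. Then choose an integer $K'$ such that the derivative in $\vartheta$, excluding the residual terms, is $-\kappa(z)<0$ at every state.

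Next we specify the $f_r$ at a nonterminal state; at terminal states they are zero. The function $\|y-z\|_1$ is affine on the unit cube. By (3) and linear programming duality, there are multipliers $f_r$ for the quotas and the inequalities of $\Pi$ such that
$$
\psi_t+\sum_rf_r\nabla_yr
$$
is at most $-1/2$ on held assets and at least $1/2$ on unheld assets outside $D(z)$. For an inequality, $f_r\le0$, and $f_r=0$ unless its slack is zero. These multipliers can be computed from $z$ in polynomial time. Round them toward zero to a fixed precision that changes each entry above by less than $1/10$.

In phase I, put $f_{r_0}=-\kappa$. In phase II, put $f_r=-\kappa$ for the residual of the next pool. All remaining $f_r$ are zero. This defines a polynomial-size circuit $\Gamma_2$.

Choose the weights of $\Gamma_2$ and of the negations to decrease so quickly that each of these variables retains a correct derivative of size at least $\varepsilon_u$. Scale them so that their total effect on each $y_i$, each $T_j$ and each gate of $\Gamma_1$ is less than $1/10$.

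At $x_z$, a residual term has gradient $f_r\nabla r+(f_r/M)\nabla f_r$. The second part acts only on gates of $\Gamma_2$, and for large $M$ it changes no sign. The first part acts on slack bits only when they are zero, and then with the correct sign. It also cancels $-\kappa$ in the $\vartheta$-derivative exactly, so substituting $\vartheta=\sum_j2^jT_j$ adds nothing to the gradient. In phase II, the term $-\kappa\nabla g_{s,\alpha}$ lowers only derivatives of held assets and of assets in $D(z)$.

We conclude that all logic derivatives are correct. For an optional asset outside $D(z)$, the derivative $\partial G/\partial y_i$ is a number with the correct sign, to which $-\kappa w_i$ is added if the asset is long and $z$ is in phase I. Finally, choose $\omega$ so small that every logic derivative with respect to its position exceeds $\kappa$ in absolute value, at every nonterminal state. Each choice requires only a factor $2^{\rm poly}$ over the preceding bounds, so all data have polynomial length.

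*Proof of (b).* Form the intervals (1) using the gradient of $G$ in the positions.

In phase II, both buffer derivatives vanish. Every interval of an asset outside $D(z)$ then contains $0$, and the KKT conditions hold.

In phase I, $x_+$ is at its upper limit with derivative $-\kappa$, and $x_-$ is at its lower limit with derivative $0$. The interval of every held asset contains $[-\kappa,0]$. The interval of an unheld asset $j\notin D(z)$ contains $-\kappa$ if $j$ is long, and contains $0$ if $j$ is short. In either case the KKT conditions hold on $\operatorname{supp}x_z\cup\{j\}$.

*Proof of (a).* The value $G(x_{z^0})$ and the functions $f_r$ on the unit cube are bounded independently of $M\ge1$. All terms of (5) are nonnegative. For any prescribed $\epsilon=2^{-\rm poly}$, we can therefore choose $M$ so that $G(x)\le G(x_{z^0})$ implies $|r|\le\epsilon$ for all residuals.

A $k$-set containing $\operatorname{supp}x$ has $k_0+1$ optional assets. Since the quotas hold up to $\epsilon$, it exceeds the quota by one in exactly one group and meets the quota in the others. Let $z^i$ be its indicator vector on the optional assets, with asset $i$ of that group removed. Then $y$ is within $O(n\epsilon)$ of a convex combination of the $z^i$. Choose $z^{i_0}$ with weight at least $1/n$ in this combination.

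Suppose that $z^{i_0}$ violates one of the defining inequalities $\sigma\ge0$ covered by (2). Then $\sigma(z^{i_0})\le-1$, and (2) gives $\sigma(z^i)\le0$ for all $i$. Hence $\sigma(y)\le-1/n+O(n^2\epsilon)$. For small $\epsilon$ this contradicts $\sigma(y)\ge s_\sigma-\epsilon\ge-\epsilon$. Thus $z^{i_0}$ is a state. ∎
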